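# Necessary and Sufficient Conditions for Convergence of Adaptive Auxiliary Variable Methods and Their Application to Parallel Tempering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auxiliary variable methods such as parallel tempering are often tuned while they run. Araki and Ikeda proved that the tuning is valid if the adaptation diminishes and the target coordinate mixes uniformly over all states and parameters. In this paper we determine how far the second condition can be weakened. Assuming only pointwise mixing conditions, we find the largest asymptotic total variation error that diminishing adaptation can cause. This gives a necessary and sufficient condition for all diminishing adaptations to converge. When the auxiliary variable is finite or absent, the largest error is either zero or one, and we obtain a second exact criterion for adaptation that diminishes almost surely. As an application, we prove that adaptive parallel tempering converges on $\mathbb R^p$ with no lower bound on the inverse temperatures and no bounds on the proposal variances of the auxiliary chains.

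## 1 Introduction

Markov chain Monte Carlo (MCMC) methods mix slowly when the target distribution has separated modes. Auxiliary variable methods (AVMs) address this by running a chain on a larger space, with the target as one marginal. A standard example is parallel tempering (PT) (Geyer 1991; Hukushima and Nemoto 1996). These methods have many parameters, and adaptive algorithms learn them from past samples (Haario et al. 2001).

Roberts and Rosenthal (2007) proved that an adaptive algorithm converges under diminishing adaptation and *containment*, which means that the mixing time from the current state and parameter is bounded in probability. Araki and Ikeda (2012) treated AVMs, whose stationary distribution changes with the parameter. Their main theorem assumes that the target coordinate mixes uniformly over all states and parameters. Pompe et al. (2020) proved convergence of AVMs under containment of the joint chain. Other sufficient conditions use return times and drift functions (Atchadé and Fort 2010; Bai et al. 2011; Fort et al. 2011; Brown and Rosenthal 2024) or tightness of the states and parameters (Chotard 2026).

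Less is known about necessity. An individual algorithm can converge without containment (Bai et al. 2011). Bai (2009) proved necessity under an additional assumption. Łatuszyński and Rosenthal (2014) showed that an algorithm with diminishing adaptation but without containment is asymptotically inefficient, although it may converge. These results do not identify the families of kernels for which *every* diminishing adaptation converges, which is the conclusion of the theorem of Araki and Ikeda.

In this paper we identify those families, under pointwise mixing conditions. The worst error under diminishing adaptation equals the value of a control problem in which the adaptation is unrestricted (Theorem 1). For a finite auxiliary variable this value is zero or one, so any uniform bound below one on the error implies convergence (Theorem 2). There is a corresponding criterion for almost surely diminishing adaptation (Theorem 3). As in Craiu et al. (2015), we regard the adaptation as an adversary.

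Our condition measures only the error in the target coordinate, and we use this for adaptive PT (Theorem 4). Araki and Ikeda assumed a compact support. Miasojedow et al. (2013) allowed unbounded support, but confined all temperatures and proposal covariances to compact sets. For the same targets, we remove the lower bound on the inverse temperatures and all bounds on the auxiliary covariances.

Sections 2 and 3 describe PT and its adaptive version. Section 4 formulates general adaptive AVMs, Section 5 states the convergence theorems, and Section 6 concludes. The proofs are in the Appendix.

## 2 Parallel Tempering Algorithm

Let $\pi(dx)\propto e^{-U(x)}dx$ on $\mathbb R^p$, and fix $L\ge2$ and $\alpha_r\in(0,1)$. The state is $z=(x_1,\dots,x_L)$. The parameter $\theta$ consists of inverse temperatures $1=t_1\ge\dots\ge t_L>0$ and positive definite matrices $\Sigma_1,\dots,\Sigma_L$.

With probability $\alpha_r$ the algorithm makes a *parallel step*. Each $x_l$ is then updated independently by the Metropolis algorithm for $e^{-t_lU}$, with increments from $N(0,\Sigma_l)$. Otherwise it makes an *exchange step*. It draws $l$ uniformly from $\{1,\dots,L-1\}$ and exchanges $x_l$ and $x_{l+1}$ with probability

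$$\min\bigl\{1,\ e^{-(t_l-t_{l+1})(U(x_{l+1})-U(x_l))}\bigr\}.\tag{1}$$

The stationary density is proportional to $\prod_l e^{-t_lU(x_l)}$, so its first marginal is $\pi$.

## 3 Adaptive PT Algorithm

Araki and Ikeda take $\Sigma_l=\mathrm{diag}(\gamma_{l1},\dots,\gamma_{lp})$. After a parallel step they update a running mean $\bar x$ and the variance $\gamma$ of each scalar coordinate $x$ by

$$\bar x_{n+1}=\bar x_n+b_n(x_{n+1}-\bar x_n),\qquad \gamma_{n+1}=(1-b_n)\gamma_n+b_n(x_{n+1}-\bar x_{n+1})^2 .\tag{2}$$

An accepted exchange resets the running means of the two levels to their new states. Each exchange step also changes one $\log t_l$, $l\ge2$, by at most $a_n$, where $a_n\to0$ almost surely.

We keep $L$ fixed and add two safeguards, which the initial parameter must also respect:

- The variances of level 1 are projected onto an interval $[c,C]\subset(0,\infty)$.
- A temperature update is discarded if it violates $t_{l+1}\le\rho t_l$ for some $l$, where $\rho<1$ is fixed.

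The auxiliary inverse temperatures may therefore tend to zero, and then containment of the joint chain can fail. For instance, take $L=2$, fixed covariances, and $t_2=\rho/(n+1)$ at time $n$. During $N$ steps, with probability at least $1/2$, both samples stay within a distance depending only on $N$ of the two starting points. The stationary probability of such a region tends to zero with $t_2$, so the joint mixing time diverges. Section 5 shows that the first coordinate still converges.

## 4 Generalization to Auxiliary Variable Methods

Let $\mathcal X,\mathcal Y,\Theta$ be standard Borel spaces and $\mathcal Z=\mathcal X\times\mathcal Y$. Let $\{P_\theta\}$ be a jointly measurable family of Markov kernels on $\mathcal Z$. Each $P_\theta$ has a stationary distribution $\pi_\theta$ whose $\mathcal X$-marginal is $\pi$. Ordinary adaptive MCMC is the case where $\mathcal Y$ is a single point.

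A *scheme* is a process $(Z_n,\theta_n)$, with $Z_n=(X_n,Y_n)$ and natural filtration $\mathcal F_n$, such that

$$\mathbb P(Z_{n+1}\in\cdot\mid\mathcal F_n)=P_{\theta_n}(Z_n,\cdot).$$

Its law is determined by the *initial law* of $Z_0$ and by its *rule*, the conditional laws of $\theta_n$ given $\mathcal F_{n-1}$ and $Z_n$. A rule can be run from any initial law. If it is run from two initial laws, the total variation distance between the path laws equals that between the initial laws. Mixtures of schemes, time shifts of schemes, and schemes conditioned on an event in $\mathcal F_0$ are again schemes.

Write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ and

$$d(\theta,\theta')=\sup_z\|P_\theta(z,\cdot)-P_{\theta'}(z,\cdot)\|,\qquad D_n=d(\theta_n,\theta_{n+1}),$$

where $d$ is assumed measurable. The *asymptotic error* of a scheme is

$$\mathrm{err}=\limsup_{n\to\infty}\|\mathcal L(X_n)-\pi\|,$$

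and the scheme is *ergodic* if $\mathrm{err}=0$.

Put $\Delta_N(z,\theta)=\|P_\theta^N(z,\cdot\times\mathcal Y)-\pi\|$. For a law $\mu$ on $\mathcal Z$ and a bounded measurable function $g$ of $x$, define

$$\beta_N(\mu)=\sup\mathbb E\,\Delta_N(Z_n,\theta_n),\qquad B_N(\mu,g)=\sup\mathbb E\,P^N_{\theta_n}g(Z_n).$$

The suprema run over all $n\ge0$ and all schemes with initial law $\mu$, with no restriction on $D_n$. Both $F_N=\Delta_N$ and $F_N(z,\theta)=P_\theta^Ng(z)$ satisfy

$$F_{N+1}(z,\theta)\le\int P_\theta(z,dz')F_N(z',\theta).\tag{3}$$

Since a scheme may keep its parameter for one more step, the suprema are nonincreasing in $N$. We denote their limits by $\beta(\mu)$ and $B(\mu,g)$.

These quantities do not depend on any particular adaptation. For countable $\Theta$, backward induction gives $\beta_N(\mu)=\sup_n\mu(T^n\sup_\theta\Delta_N(\cdot,\theta))$, where $Tf=\sup_\theta P_\theta f$.

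## 5 Convergence Theorems

Theorem 1 of Araki and Ikeda (2012) states that a scheme is ergodic under the following conditions.

**(a) Simultaneous uniform ergodicity.** $\sup_{z,\theta}\Delta_N(z,\theta)\to0$.

**(b) Diminishing adaptation.** $D_n\to0$ in probability.

For the converse statements we use two pointwise conditions. The first is (a) without uniformity in $x$.

**(a₀) Pointwise ergodicity.** There are measurable $g_N:\mathcal X\to[0,1]$, nonincreasing in $N$ and tending to zero $\pi$-a.e., such that $\Delta_N((x,y),\theta)\le g_N(x)$ for all $x,y,\theta$.

**(e) One ergodic kernel.** Some kernel $P_*=P_{\theta_*}$, with stationary distribution $\pi_*$, satisfies $\|P_*^N(z,\cdot)-\pi_*\|\to0$ for all $z$.

In ordinary adaptive MCMC, both hold for every $d$-compact family of kernels that converge to $\pi$ from every point. Indeed, $\Delta_N(x,\theta)$ is then nonincreasing in $N$ and $N$-Lipschitz in $\theta$, so Dini's theorem applies.

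We write $\beta_*=\beta(\pi_*)$.

**Theorem 1 (Worst asymptotic error).**

1. *Every scheme with (b) and initial law $\mu$ has $\mathrm{err}\le\beta(\mu)$. If $\beta(\mu)=0$, then also $n^{-1}\sum_{i\le n}g(X_i)\to\pi(g)$ in probability for every bounded measurable $g$.*
2. *If (e) holds and $\mu\ll\pi_*$, then for every bounded measurable $g$,*
$$\max\ \limsup_n\mathbb E\,g(X_n)=B(\pi_*,g).$$
3. *If (e) and (a₀) hold and $\mu\ll\pi_*$, then*
$$\max\ \mathrm{err}=\beta_* .$$

*The maxima run over all schemes with (b) and initial law $\mu$. The lower bounds in parts 2 and 3 hold for every $\mu$, and are achieved by schemes with $\mathbb P(\theta_{n+1}\ne\theta_n)\to0$.*

*Proof.* See Appendix A. ∎

Condition (a) gives $\beta(\mu)=0$ for all $\mu$, so part 1 contains the theorem of Araki and Ikeda. Its proof is the argument of Roberts and Rosenthal (2007). The new content is in parts 2 and 3. Under (e) and (a₀), any condition on the kernels that makes all schemes with (b) ergodic must imply $\beta_*=0$. Without (a₀), part 2 still gives an exact criterion for convergence of $\mathbb E g(X_n)$ to $\pi(g)$, namely $B(\pi_*,\pm g)=\pm\pi(g)$.

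The requirement $\mu\ll\pi_*$ is automatic on a countable space with $\pi_*>0$. It can also be dropped for ordinary Metropolis–Hastings kernels whose proposals have densities with respect to $\pi$ and whose acceptance probability at each point is bounded below in $\theta$. In that case the singular part of $\mathcal L(X_m)$ tends to zero, and one conditions on the absolutely continuous part at a late time $m$.

**Theorem 2 (Zero–one law).** *Assume (e) and (a₀). Suppose that $g_N$ can be chosen so that also*

$$\|P_*^N((x,y),\cdot)-\pi_*\|\le g_N(x)\quad\text{for all }x,y,\tag{4}$$

*which is automatic when $\mathcal Y$ is finite. Then $\beta_*\in\{0,1\}$, and the following are equivalent.*

1. *Every scheme with (b) and initial law $\mu\ll\pi_*$ is ergodic.*
2. *There are $N$ and $\varepsilon>0$ such that every scheme with initial law $\pi_*$ satisfies*
$$\bigl\|\mathbb E\,P^N_{\theta_n}(Z_n,\cdot\times\mathcal Y)-\pi\bigr\|\le1-\varepsilon\quad\text{for all }n.$$
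3. *Every scheme with initial law $\mu\ll\pi_*$, with or without (b), satisfies containment of the target coordinate:*
$$\lim_{N\to\infty}\limsup_{n\to\infty}\mathbb E\,\Delta_N(Z_n,\theta_n)=0.\tag{5}$$

*If they fail, then from every initial law some scheme with (b) has $\mathrm{err}=1$.*

*Proof.* See Appendix B. ∎

For example, it suffices that one set on which $g_N\to0$ uniformly keeps a fixed positive probability, at all times and under all schemes started from $\pi_*$. Condition (a₀) cannot be omitted from the zero–one law: two-state chains with flip probability $\theta\in(0,1/2]$ have $\beta_*=1/2$.

Many algorithms satisfy $D_n\to0$ almost surely, and for them the criterion is different. For $\eta>0$, define $\beta_N^\eta$ and $\beta^\eta$ like $\beta_N(\pi_*)$ and $\beta_*$, using only schemes with $\theta_0=\theta_*$ and $D_n\le\eta$ for all $n$.

**Theorem 3 (Almost surely diminishing adaptation).** *Assume (e) and (a₀). Suppose that $\mathcal Y$ is finite, that all $\pi_\theta$ have the same null sets, and that $(\Theta,d)$ is totally bounded and connected. Then $\beta^\eta\in\{0,1\}$ for each $\eta>0$.*

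1. *If $\beta^\eta=0$ for some $\eta>0$, every scheme with $D_n\to0$ almost surely and initial law $\mu\ll\pi_*$ is ergodic.*
2. *Otherwise, from every initial law there is a scheme with $\mathrm{err}=1$ and $D_n\le\eta_n$, for some deterministic $\eta_n\to0$.*

*Proof.* See Appendix C. ∎

**Example.** Let $\pi(i)\propto\lambda^i$ on $\{0,1,\dots\}$, where $0<\lambda<1$, and let $u\in[u_0,1-u_0]$, where $0<u_0<1/2$. Put $w_i=u$ for even $i$ and $w_i=1-u$ for odd $i$. Define

$$P_u(i,i+1)=\lambda w_i/2,\qquad P_u(i+1,i)=w_i/2,$$

and let the chain stay put otherwise. This compact connected family of reversible ergodic kernels satisfies the assumptions of Theorems 1–3.

Choosing $u$ by the parity of the state gives upward and downward probabilities $\lambda(1-u_0)/2$ and $u_0/2$. A similar mechanism appears in Łatuszyński et al. (2013). If $\lambda(1-u_0)\ge u_0$, then $X_n\to\infty$ in probability, so $\beta_*=1$. Otherwise $e^{\kappa i}$ is a common geometric drift function for small $\kappa$, so $\beta_*=0$. Hence all schemes with (b) are ergodic exactly when $\lambda(1-u_0)<u_0$.

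On the other hand, $V_u(i)=\lfloor i/2\rfloor+(1-u)\mathbf 1\{i\text{ odd}\}$ has bounded increments and drift $-(1-\lambda)u(1-u)/2$ under $P_u$ at every $i\ge1$. Also $|V_u-V_{u'}|\le2d(u,u')$. For small $\eta$ and $\kappa$, the expectation of $e^{\kappa V_{u_n}(X_n)}$ is therefore uniformly bounded over the schemes that define $\beta^\eta$. Thus $\beta^\eta=0$ for small $\eta$, whatever $\lambda$ and $u_0$ are, and the two criteria differ.

We now return to PT, with $X=x_1$ and $Y=(x_2,\dots,x_L)$. Condition (s1) below is the tail assumption of Miasojedow et al. (2013). Finite mixtures of nondegenerate normal distributions satisfy it, because their $\nabla U$ is a convex combination of those of the components.

**Theorem 4.** *Consider the PT kernels of Section 2 under the following conditions.*

**(s1)** *$U$ is continuously differentiable, and*
$$\lim_{|x|\to\infty}\Bigl\langle\frac x{|x|},\nabla U(x)\Bigr\rangle=\infty,\qquad \liminf_{|x|\to\infty}\Bigl\langle\frac x{|x|},\frac{\nabla U(x)}{|\nabla U(x)|}\Bigr\rangle>0 .$$

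**(s2)** *For all $\theta\in\Theta$, we have $t_2\le\rho<1$ and the eigenvalues of $\Sigma_1$ lie in $[c,C]\subset(0,\infty)$.*

*Then $\beta(\mu)=0$ for every $\mu$. Hence every scheme with (b) is ergodic and satisfies the weak law of large numbers for bounded functions.*

*Proof.* See Appendix D. ∎

**Corollary.** *Assume (s1), and let $b_n\in(0,1)$ be nonincreasing with $b_n(\log n)^2\to0$. Then the algorithm of Section 3 is ergodic from every initial state.*

*Proof.* See Appendix E. ∎

## 6 Conclusions

Under pointwise mixing conditions, we found the worst error caused by diminishing adaptation. This gives the weakest condition on the kernels that can replace simultaneous uniform ergodicity. We also showed that adaptive PT converges even when its joint mixing time diverges.

The criteria concern all adaptations of a given family, so a particular algorithm may converge when they fail. Without (a₀), our exact criterion covers expectations of bounded functions but not total variation. Adaptive PT for targets with heavier tails than (s1) is left for future work.

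## Appendix

## A Proof of Theorem 1

The first lemma is a form of the coupling argument of Roberts and Rosenthal (2007).

**Lemma 1.** *Under (b), for each $N$,*

$$\mathbb E\bigl\|\mathbb P(Z_{n+N}\in\cdot\mid\mathcal F_n)-P^N_{\theta_n}(Z_n,\cdot)\bigr\|\to0 .\tag{6}$$

*Hence $\mathrm{err}\le\limsup_n\mathbb E\Delta_N(Z_n,\theta_n)$. If (5) also holds, the weak law of large numbers holds for bounded functions of $x$.*

*Proof.* For $0\le f\le1$, write $f(Z_{n+N})-P^N_{\theta_n}f(Z_n)$ as the sum over $0\le j<N$ of

$$P_{\theta_n}^{N-j-1}f(Z_{n+j+1})-P_{\theta_n}^{N-j}f(Z_{n+j}).$$

Given $\mathcal F_{n+j}$, this term has conditional mean at most $d(\theta_n,\theta_{n+j})$ in absolute value. Let $f$ range over the indicators of a countable generating algebra. The left side of (6) is then at most $N\sum_{j<N}\mathbb ED_{n+j}$, which tends to zero.

If $\pi(g)=0$ and $i\le n$, conditioning on $\mathcal F_n$ gives

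$$|\mathbb E\,g(X_i)g(X_{n+N})|\le2\|g\|_\infty^2\bigl(\mathbb E\Delta_N(Z_n,\theta_n)+o(1)\bigr).$$

Under (5), the averages therefore tend to zero in $L^2$. ∎

**Lemma 2.** *Assume (e). Let measurable $F_N:\mathcal Z\times\Theta\to[0,1]$, $N\ge0$, satisfy (3). Put $v_N=\sup\mathbb EF_N(Z_n,\theta_n)$, over all $n$ and all schemes with initial law $\pi_*$, and $v=\lim_N v_N$.*

1. *Every scheme with initial law $\mu\ll\pi_*$ has $\limsup_n\mathbb EF_N(Z_n,\theta_n)\le v_N$.*
2. *From every initial law there is a scheme with $\mathbb P(\theta_{n+1}\ne\theta_n)\to0$ and $\limsup_n\mathbb EF_N(Z_n,\theta_n)\ge v$ for all $N$.*

*Proof of part 1.* First suppose that $d\mu/d\pi_*$ is bounded. Then $\pi_*=q\mu+(1-q)\mu'$ for some $q\in(0,1)$ and some law $\mu'$. Choose a rule and a time $n_0$ that attain at least $v_N-\varepsilon$ from $\pi_*$.

Starting from $\mu'$, use $\theta_*$ for $n-n_0$ steps and then run this rule. By (e), the expectation of $F_N$ at time $n$ is at least $v_N-2\varepsilon$ for large $n$. Mixing this scheme with the given one yields a scheme with initial law $\pi_*$. Thus the given scheme satisfies

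$$q\,\mathbb EF_N(Z_n,\theta_n)+(1-q)(v_N-2\varepsilon)\le v_N .$$

Let $n\to\infty$ and then $\varepsilon\to0$. For general $\mu$, condition on $(d\mu/d\pi_*)(Z_0)\le R$ and let $R\to\infty$.

*Proof of part 2.* We build the scheme in stages $k=1,2,\dots$. In stage $k$, each of $k$ equally likely events is given its own time window for unrestricted adaptation. Earlier windows use rules whose effect lasts long enough to cover the later windows.

Set $N_1=k$. For $i=1,\dots,k$, choose a rule, called rule $i$, and a time $n_i$ such that, from $\pi_*$,

$$\mathbb EF_{N_i}(Z_{n_i},\theta_{n_i})\ge v-1/k,$$

and then set $N_{i+1}=N_i+n_i+1$.

The stage begins at a deterministic time $s$ with parameter $\theta_*$. By (e), choose $T\ge s+N_{k+1}$ so that the chain continued with $\theta_*$ has a law within $1/k$ of $\pi_*$ from time $T-N_{k+1}$ onwards. Draw $i$ uniformly from $\{1,\dots,k\}$, independently of the past, and proceed as follows:

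- Use $\theta_*$ before the window $I_i=[T-N_i-n_i,\ T-N_i]$.
- Run rule $i$ during $I_i$.
- Keep its last parameter through time $T+i-1$, and return to $\theta_*$ at time $T+i$.

The next stage begins at time $T+k$.

Within the stage, $\theta_m\ne\theta_{m-1}$ requires $m\in I_i\cup\{T+i\}$. These $k$ sets are disjoint, so $\mathbb P(\theta_m\ne\theta_{m-1})\le1/k$. For $N\le k$, the parameter is constant from $T-N_i$ to $T-N$. Hence (3) gives

$$\mathbb EF_N(Z_{T-N},\theta_{T-N})\ge\frac1k\sum_{i=1}^k\mathbb E\bigl[F_{N_i}(Z_{T-N_i},\theta_{T-N_i})\mid i\bigr]\ge v-\frac2k .$$

Letting $k\to\infty$ completes the proof. ∎

*Proof of Theorem 1.* Part 1 follows from Lemma 1.

For part 2, rescale $g$ to $[0,1]$ and take $F_N=P_\theta^Ng$. By (6) and Lemma 2(1), every scheme with (b) has $\limsup_n\mathbb Eg(X_n)\le v_N$ for all $N$. Lemma 2(2) with $N=0$ shows that the limit $v=B(\pi_*,g)$ is attained.

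For part 3, take $F_N=\Delta_N$. Lemmas 1 and 2(1) give $\mathrm{err}\le\beta_*$. By (a₀), the scheme of Lemma 2(2) satisfies, for every $N$,

$$\mathrm{err}\ge\limsup_n\mathbb Eg_N(X_n)-\pi(g_N)\ge\beta_*-\pi(g_N).$$

Finally, $\pi(g_N)\to0$. ∎

## B Proof of Theorem 2

Write $\beta=\beta_*$ and $\beta_N=\beta_N(\pi_*)$, and suppose $\beta>0$. We apply a nearly optimal rule, and then apply a second one on the event where the first has failed.

Fix $N$ and $0<\varepsilon<\beta/2$. Make the following choices in order, with both rules run from $\pi_*$:

- $N_0\ge1$ with $\beta_{N_0}\le\beta+\varepsilon$;
- $M$ such that $G=\{g_M\le\varepsilon\}$ has $\pi(G)\ge1-\varepsilon$;
- rule 2 and a time $n_2$ with $\mathbb E\Delta_N(Z_{n_2},\theta_{n_2})\ge\beta-\varepsilon$;
- rule 1 and a time $n_1$ with $\mathbb E\Delta_{N_0+K}(Z_{n_1},\theta_{n_1})\ge\beta-\varepsilon$, where $K=M+n_2+N$.

Run rule 1 from $\pi_*$, and use $\vartheta=\theta_{n_1}$ for the $N_0$ transitions up to time $s=n_1+N_0$. Then $\|\mathcal L(X_s)-\pi\|\le\beta_{N_0}$, so

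$$\mathbb P(X_s\in G)\ge1-\beta-2\varepsilon .$$

By (3), $\mathbb E\Delta_K(Z_s,\vartheta)\ge\beta-\varepsilon$. Since $\Delta_K\le g_M\le\varepsilon$ on $G$,

$$\mathbb E[\Delta_K(Z_s,\vartheta);\,X_s\notin G]\ge\beta-2\varepsilon .$$

If $X_s\notin G$, keep $\vartheta$. By (3), this event contributes at least $\beta-2\varepsilon$ to the expectation of $\Delta_N$ at time $s+M+n_2$.

If $X_s\in G$, use $\theta_*$ for $M$ transitions. By (4), the conditional law is then within $\varepsilon$ of $\pi_*$. Now run rule 2. The conditional expectation of $\Delta_N$ at time $s+M+n_2$ is at least $\beta-2\varepsilon$.

Adding the two contributions gives

$$\beta_N\ge(\beta-2\varepsilon)(2-\beta-2\varepsilon).$$

Letting $N\to\infty$ and $\varepsilon\to0$, we obtain $\beta\ge\beta(2-\beta)$. Thus $\beta=1$, which proves the zero–one law.

By Theorem 1(3), statement 1 is equivalent to $\beta_*=0$. This implies statement 2 by convexity of the norm, and statement 3 by Lemma 2(1). Statement 3 implies statement 1 by Lemma 1.

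Statement 2 and (6) give $\mathrm{err}\le1-\varepsilon$ for all schemes with (b) and initial law $\pi_*$. Then $\beta_*<1$ by Theorem 1(3), so $\beta_*=0$. The last assertion follows from the lower bound in Theorem 1(3). ∎

## C Proof of Theorem 3

By changing a rule on a null set of histories, we may assume that it respects its constraints on $\theta_0$ and $D_n$ from every initial law.

Fix $\eta>0$ and a finite $\eta/3$-net of $\Theta$ containing $\theta_*$. Join two net points if their distance is at most $\eta$. This graph is connected because $\Theta$ is connected. Fix a path from each net point to $\theta_*$, and pad the paths with $\theta_*$ to a common length $r$. From any parameter we can now *steer* to $\theta_*$ with $D_n\le\eta$, by moving to a nearest net point and following its path.

*The zero–one law.* Repeat Appendix B within the schemes defining $\beta^\eta$. Only the switch to $\theta_*$ at time $s$ needs to be changed, and we replace it by steering. The conditional law at time $s+M$ then has the form

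$$\delta_{(x,y)}P_{\theta^1}\cdots P_{\theta^r}P_*^{M-r}.$$

For each $x$ there are finitely many such laws, and all tend to $\pi_*$ by (e). Let $G$ consist of those $x$ for which $g_M(x)\le\varepsilon$ and all these laws are within $\varepsilon$ of $\pi_*$. Then $\pi(G)\ge1-\varepsilon$ for large $M$, and the rest of the argument is unchanged.

*Part 2.* Here $\beta^{1/k}=1$ for all $k$. In stage $k$, steer to $\theta_*$ with $\eta=1/k$ and wait until the law is within $1/k$ of $\pi_*$. Then run a rule with $D_n\le1/k$ that attains $\mathbb E\Delta_k\ge1-1/k$ from $\pi_*$. At the end of the stage, $\mathbb Eg_k(X_n)\ge1-2/k$. Since $\pi(g_k)\to0$ and the stages have deterministic lengths, the scheme has the required properties.

*Part 1.* If $\pi_*(A)=0$, stationarity and the equality of null sets give $P_\theta(z,A)=0$ for $\pi_*$-a.e. $z$. The exceptional set can be taken common to a countable $d$-dense set of parameters, and hence to all parameters. By induction, $\mathcal L(Z_m)\ll\pi_*$ for every $m$.

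Choose $m$ with $\mathbb P(\sup_{n\ge m}D_n>\eta)<\varepsilon$. After time $m$, stop adapting just before the first change larger than $\eta$. This alters the scheme with probability less than $\varepsilon$. Condition on the net point $\vartheta$ nearest to $\theta_m$, and shift time by $m$. The resulting scheme $S$ has initial law $\mu'\ll\pi_*$, and satisfies $d(\theta_0,\vartheta)\le\eta$ and $D_n\le\eta$.

Start from $\pi_*$ and follow the net path from $\theta_*$ to $\vartheta$. The resulting law $\mu''$ is equivalent to $\pi_*$, since each $P_\theta$ maps laws equivalent to $\pi_\theta$ to laws equivalent to $\pi_\theta$. Continuing with the rule of $S$ gives a scheme allowed in the definition of $\beta_N^\eta$. Hence, for every $R$,

$$\sup_n\mathbb E^S\Delta_N(Z_n,\theta_n)\le R\beta_N^\eta+\mu'\bigl(d\mu'/d\mu''>R\bigr).$$

Let $N\to\infty$ and then $R\to\infty$, and sum over the finitely many $\vartheta$. Since $\varepsilon$ was arbitrary, the original scheme satisfies (5). Lemma 1 completes the proof. ∎

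## D Proof of Theorem 4

By (s1), $U(x)/|x|\to\infty$, and we may assume $U\ge0$. Step 1 follows the drift estimates of Jarner and Hansen (2000). Step 3 uses the concentration-compactness idea of Lions (1984), and Step 5 adapts the filling argument of Chacon and Ornstein (1960).

### Step 1. Drift for the first coordinate

Choose $c_0\in(0,1)$ below the lower limit in (s1). Integrating $\nabla U$ along a segment shows that, as $|x|\to\infty$,

$$U(x+h)-U(x)\to\pm\infty\quad\text{uniformly over }\bigl|h\mp x/|x|\bigr|\le c_0/2 .\tag{7}$$

By (s2), each of these two balls has probability at least some $q>0$ under $N(0,\Sigma_1)$.

Let $V(z)=e^{\kappa U(x_1)}$ with $0<\kappa\le(1-\rho)/2$. For $u\ge0$ and $t\ge2\kappa$,

$$e^{-tu}(e^{\kappa u}-1)\le\kappa ue^{-tu/2}\le\kappa/t .$$

Apply this with $t=1$ to a parallel step and with $t=1-t_2$ to an exchange of levels 1 and 2. Moves that raise $V$ contribute at most $\kappa/(1-\rho)$ to $P_\theta V/V-1$. Together with (7), this gives

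$$\limsup_{|x_1|\to\infty}\ \sup_{y,\theta}\frac{P_\theta V}{V}\le1-\alpha_rq+\frac\kappa{1-\rho}.$$

For small $\kappa$ there are therefore $\tau<1$ and $K_0<\infty$ with

$$P_\theta V\le\tau V+K_0\quad\text{for all }\theta.\tag{8}$$

Thus $X_n$ is tight, uniformly over $n$ and over all schemes with a given initial law. It remains to show that $\Delta_N\to0$ uniformly over $\theta$, over $y$, and over bounded sets of $x_1$.

Take any parameters $\theta^k$, states $z^k$ with bounded first coordinates, and $N_k\to\infty$. Put $P_k=P_{\theta^k}$ and $\mu_k=P_k^{N_k}(z^k,\cdot)$. It suffices to find a subsequence along which the first marginal of $\mu_k$ tends to $\pi$ in total variation. These marginals are tight by (8).

### Step 2. The laws $\mu_k$ are almost stationary

On $H=\{U(x_2)\ge U(x_1)+1\}$, the chain stays put with probability at least

$$\varepsilon_1=\frac{1-\alpha_r}{L-1}\bigl(1-e^{-(1-\rho)}\bigr).$$

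There is $\varepsilon_2>0$ with the following property. From any state, there is a number $a$ such that a parallel step gives each of $U(x_1)\le a$ and $U(x_1)\ge a+2$ probability at least $\varepsilon_2$. For large $|x_1|$ this follows from (7). For bounded $x_1$, use moves into two fixed balls.

Levels 1 and 2 move independently, so after a parallel step $|U(x_1)-U(x_2)|\ge1$ with probability at least $\varepsilon_2$. From such a state the next step ends in $H$ with probability at least $\varepsilon_1$. Hence $P_\theta^2(z,H)\ge\alpha_r\varepsilon_1\varepsilon_2$ for all $z$ and $\theta$.

Generate the chain from a path of the kernel $(P_\theta-\varepsilon_1\mathbf 1_HI)/(1-\varepsilon_1\mathbf 1_H)$ by inserting independent, identically distributed geometric delays at the visits to $H$. The sum $S_i$ of the first $i$ delays is negative binomial, so $\|\mathcal L(S_i)-\mathcal L(S_i+1)\|\to0$.

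Couple two copies with the same path and the same later delays, so that $S_i'=S_i+1$ with probability tending to one as $i\to\infty$. On this event, $Z'_{N+1}=Z_N$ once the $i$th delay has ended. By the lower bound on $P_\theta^2(z,H)$, that time is bounded in probability uniformly in $z,\theta$. It follows that $\sup_{z,\theta}\|P_\theta^{N+1}(z,\cdot)-P_\theta^N(z,\cdot)\|\to0$. In particular,

$$\|\mu_kP_k^n-\mu_k\|\to0\quad\text{for each fixed }n.\tag{9}$$

### Step 3. Near and far particles

Pass to a subsequence with three properties:

- The inverse temperatures converge to limits $1=\bar t_1>\bar t_2\ge\dots\ge\bar t_L\ge0$.
- At each level, the norm of the covariance either stays bounded or tends to infinity. In the latter case we call the level *wide*.
- The laws $\mu_k$ converge weakly on $(\mathbb R^p\cup\{\infty\})^L$.

A diagonal argument gives $R_k\to\infty$ such that, for every $l$,

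$$\lim_{R\to\infty}\limsup_k\mu_k(R<|x_l|\le R_k)=0 .\tag{10}$$

Run the $P_k$-chain from $\mu_k$, and regard the samples as particles that keep their identity under exchanges. A particle is *near* if its norm at time 0 is at most $R_k$, and *far* otherwise. Let $J$ be the number of near particles. Their initial positions are tight by (10), and $\mathbb P(J\ge1)\to1$ by Step 1.

Fix $n$ and let $k\to\infty$. A proposal at a wide level falls in a given ball with probability tending to zero, uniformly in its starting point. At the other levels the increments are tight. Hence, with probability tending to one, a given ball contains at time $n$ no far particle and no particle that has accepted a wide proposal.

Let $A_k$ be the event that some near particle accepts a wide proposal by time $n$. The expected number of particles of norm at most $R$ at time $n$ is then at most $\mathbb EJ-\mathbb P(A_k)+o(1)$. By (9), it differs by $o(1)$ from the same expectation at time 0. Letting $R\to\infty$ and using (10) gives $\mathbb P(A_k)\to0$. So the near particles remain tight up to time $n$.

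Let $\hat Z_n$ be $Z_n$ with the far particles replaced by the symbol $\infty$. Replacing instead all coordinates of norm greater than $R$ gives the same result, except with a probability that vanishes as $k\to\infty$ and then $R\to\infty$. Therefore (9) implies

$$\|\mathcal L(\hat Z_n)-\mathcal L(\hat Z_0)\|\to0\quad\text{for each fixed }n.\tag{11}$$

### Step 4. A modified chain

Change the acceptance probabilities as follows, leaving all other moves as they are:

- Near particles reject all proposals at wide levels.
- Their other Metropolis moves, and exchanges between two near particles, use the limits $\bar t_l$.
- An exchange between a near and a far particle at levels $l,l+1$ with $\bar t_l>\bar t_{l+1}$ is accepted exactly when it brings the near particle to level $l$.
- If $\bar t_l=\bar t_{l+1}$, such an exchange uses (1) with the near particle's value of $U$ replaced by zero.

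By Step 3, each acceptance probability changes by an amount tending to zero in probability. The two chains can thus be coupled to agree up to any fixed time with probability tending to one. So (11) holds for the modified chain, which we use from now on.

Define the *environment* to consist of the move types (including the pairs proposed for exchange), the levels occupied by near particles, and the positions of the far particles. In the modified chain, its evolution does not depend on the near positions. Let $W_n\in(\mathbb R^p)^J$ list the near positions in order of level.

Call a state *settled* if, for each $i\le J$, the $i$th near particle in this order is at a level whose limiting inverse temperature is $\bar t_i$. That inverse temperature is always at most $\bar t_i$ and never decreases. Hence a settled state stays settled.

An exchange that moves a near particle to a lower level past a far one is always accepted. From any state, at most $L^2$ suitable exchanges therefore put the near particles on levels $1,\dots,J$, which is a settled state. The probability of being unsettled at time $n$ thus tends to zero as $n\to\infty$, uniformly in $k$. By (11), the initial state is settled with probability tending to one.

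Suppose that it is settled, with $J=j\ge1$. Then the first near particle is at level 1. Given $Z_0$ and the environment, $W_n$ is an inhomogeneous Markov chain, and each of its kernels preserves the possibly infinite measure

$$m_j(dw)=\prod_{i=1}^je^{-\bar t_iU(w_i)}\,dw_i .$$

We need one coupling property. Fix a compact $K\subset(\mathbb R^p)^j$ and put $r=3L^2$. There is $c_1\in(0,1)$, independent of $k$ and $n$, such that with conditional probability at least $c_1$ given the past, the next $r$ steps of the environment produce a kernel $Q$ with

$$\|Q(w,\cdot)-Q(w',\cdot)\|\le1-c_1\qquad(w,w'\in K).\tag{12}$$

To see this, prescribe the following move types. First put the near particles on levels $1,\dots,j$. Then, for $i=1,\dots,j$, propose the exchanges that carry the particle at level $i$ to level 1, and make a parallel step.

Couple two copies started at $w$ and $w'$, using the same randomness for particles that already agree. With probability bounded below, all of the following occur in both copies:

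- every prescribed exchange is accepted;
- every displacement of a near particle at a level $l\ge2$ has norm at most one;
- in each parallel step, the two particles at level 1 move to a common point of the unit ball.

The bound is uniform because the positions stay in a compact set, the covariances at levels that are not wide are bounded, and (s2) holds. On this event the copies coalesce, which proves (12).

### Step 5. Identification of the limit

For each $j$, choose $h_j>1/|m_j|$, where $|m_j|$ is the total mass and $1/\infty=0$. Fix $\varepsilon>0$. There are $\delta\in(0,1]$ and large balls $K_j$ such that $h_jm_j(K_j)\ge1+\delta$ and

$$\limsup_k\mathbb P(J\ge1,\ W_n\notin K_J)\le\varepsilon\quad\text{for every fixed }n.$$

The balls do not depend on $n$, by (10) and (11).

Let $\sigma_n$ be the conditional law of $W_n$ given $Z_0$ and the environment up to time $n$. Let $\sigma_n^+$ and $\sigma_n^-$ be the positive and negative parts of $\sigma_n-h_Jm_J$, and let $e_n$ be the total mass of $\sigma_n^+$. Set $e_n=0$ if $J=0$ or the initial state is unsettled.

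Since the kernels preserve $m_J$, the sequence $e_n$ is nonincreasing. Moreover,

$$\sigma_n^-(K_J)\ge\delta,\qquad \sigma_n^+(K_J)\ge e_n-\sigma_n(K_J^c).$$

When (12) holds on $K_J$, the measures $\sigma_n^+Q$ and $\sigma_n^-Q$ have a common part of mass at least

$$c_1\min\{\delta,\sigma_n^+(K_J)\}\ge c_1\delta\,\sigma_n^+(K_J).$$

This part cancels in $\sigma_nQ-h_Jm_J=\sigma_n^+Q-\sigma_n^-Q$. Taking $c_1$ common to all $j$, we obtain

$$\mathbb Ee_{n+r}\le\mathbb Ee_n-c_1^2\delta\bigl(\mathbb Ee_n-\mathbb P(J\ge1,\ W_n\notin K_J)\bigr).$$

Iteration gives $\limsup_k\mathbb Ee_n\le2\varepsilon$ for some fixed $n$. Since $\varepsilon$ is arbitrary, (11) yields, uniformly over Borel sets $A$,

$$\mathbb P(J=j,\ W_0\in A)\le h_jm_j(A)\,\mathbb P(J=j)+o(1).\tag{13}$$

If $|m_j|=\infty$, take $A$ compact and let $h_j\downarrow0$. Tightness of $W_0$ gives $\mathbb P(J=j)\to0$.

If $|m_j|<\infty$, take $A=A_1\times(\mathbb R^p)^{j-1}$ and let $h_j\downarrow1/|m_j|$. The first marginal of $m_j/|m_j|$ is $\pi$, and the first entry of $W_0$ is $x_1$ with probability tending to one. Summing (13) over $j$ gives

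$$\sup_{A_1}\bigl[\mu_k(x_1\in A_1)-\pi(A_1)\bigr]\to0 .$$

This is the required convergence. Hence $\beta(\mu)=0$ for every $\mu$, and Theorem 1(1) applies. ∎

## E Proof of the Corollary

The safeguards give (s2), so it remains to check (b). We use three bounds:

- For $u\ge0$, we have $|e^{-tu}-e^{-t'u}|\le|\log(t/t')|$.
- On the region $t_{l+1}\le\rho t_l$, the function $\log(t_l-t_{l+1})$ is Lipschitz in $(\log t_l,\log t_{l+1})$.
- The law $N(0,\gamma)$ is Lipschitz in $\log\gamma$ for the total variation distance.

Thus $D_n$ is at most a constant times the total change in the logarithms of the inverse temperatures and variances. Since $a_n\to0$, it suffices to show that $\gamma_{n+1}/\gamma_n\to1$ in probability for each scalar coordinate. Put $w_n=x_n-\bar x_n$.

At level 1, (8) and a union bound show that $\max_{m\le n}|X_m|/\log n$ is bounded in probability. The same then holds for $|w_n|/\log n$. Hence $|\gamma_{n+1}-\gamma_n|\le b_n(w_{n+1}^2+C)\to0$ in probability, while $\gamma_n\ge c$.

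At a level $l\ge2$, put $u_n=|w_n|\sqrt{b_n/\gamma_n}$. An exchange step does not increase $u_n$. In a parallel step, let $\xi_n$ be the standard normal variable in the proposal for this coordinate. Then

$$v_n:=|x_{n+1}-\bar x_n|\sqrt{b_n/\gamma_n}\le u_n+\sqrt{b_n}\,|\xi_n| .$$

By (2) and $b_{n+1}\le b_n$,

$$\frac{\gamma_{n+1}}{\gamma_n}=1-b_n+(1-b_n)^2v_n^2,\qquad u_{n+1}\le f(v_n),\quad\text{where } f(v)=\frac v{\sqrt{1+v^2}} .$$

The function $f$ is increasing and 1-Lipschitz, and its $k$th iterate is at most $k^{-1/2}$. Therefore $u_n$ is at most $k^{-1/2}$ plus the sum of $\sqrt{b_m}|\xi_m|$ over the last $k$ parallel steps. For fixed $k$, this sum tends to zero in probability. Hence $u_n\to0$ and $\gamma_{n+1}/\gamma_n\to1$ in probability, and Theorem 4 applies. ∎
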